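# No-Regret Learning from Sampled Play in Well-Formed Games with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-formed abstraction lets Counterfactual Regret Minimization forget part of the history and keep its regret guarantee. This saves memory when the game is known. We ask whether it also saves plays when the game is unknown and a player sees only her own information sets, actions and payoff. Existing bounds for this feedback grow with the size of the perfect recall game, which can be exponentially larger than the abstraction. We give a polynomial-time algorithm whose regret in the full game, against adaptive opponents, is $\tilde O(\sqrt T)$ times a polynomial in the size of the abstraction alone. The result covers every well-formed game in which merged information sets share a utility scale. Skewing the utilities by $\delta$ adds $\delta$ to the average regret, which is unavoidable. If the utility scale may also be forgotten, noisy payoffs can force every learner to use exponentially many plays.

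## 1 Introduction

An agent that plays a game repeatedly often has no model of it. She does not know the chance probabilities or the utilities, and she may never see her opponents' moves. Her scarce resource is the number of plays she needs before her average regret becomes small.

For extensive games with perfect recall, this number is well understood. After work by Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023), Y. Zhang (2026) obtained regret $\tilde O(\sqrt{L\breve nT})$ in $T$ plays without prior knowledge of the tree. Here $L$ is the depth and $\breve n$ is the number of information set, action pairs. Since nothing is forgotten, $\breve n$ is typically exponential in $L$.

Forgetting makes learning difficult. A player who keeps only a summary of the past faces transitions between summaries that her opponents can change on every play. In Markov decision processes (MDPs) with adversarial transitions, regret must be exponential in the depth (Tian et al., 2021; Wang et al., 2026). Known remedies pay for the total change in the transitions (Jin et al., 2023), or pay exponentially in the number of steps that can change (Schlisselberg et al., 2026).

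When the game is known, however, some forgetting is harmless. Lanctot et al. (2012) defined *well-formed* and *skew well-formed* games. They showed that running Counterfactual Regret Minimization (CFR; Zinkevich et al., 2007) on such an abstraction bounds regret in the full game. Kroer and Sandholm (2016) enlarged the class and sharpened the error terms. These results do not address learning from observed plays.

This paper shows that well-formed forgetting saves plays as well as memory, provided the scale of the utilities is not among the things forgotten. The opponents can change every forward transition of a well-formed game, but they cannot change the distribution of the player's past given her present. Our algorithm learns this backward distribution. To our knowledge, it gives the first regret bound under bandit feedback for these games that is polynomial in the size of the abstraction. We extend the bound to skew well-formed games, and we show that the proviso on scale cannot be removed.

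## 2 Background

We follow the notation of Lanctot et al. (2012). Let $\Gamma$ be a finite extensive game with terminal histories $Z$ and positive chance probabilities, in which no play visits an information set twice. Fix a player $i$ with information sets $\mathcal I_i$, behavioral strategies $\Sigma_i$, and utility $u_i:Z\to[0,1]$. The probability of $z$ is $\pi_i(z)\pi_{-i}(z)$, where $\pi_i$ is her contribution and $\pi_{-i}$ includes chance's contribution $\pi_c$.

The set of terminal histories through $I$ is $Z_I$, and $z[I]$ is the prefix of $z$ in $I$. The sequence of player $i$'s information set, action pairs along $z$ is $X_i(z)$, and its part from a prefix $h$ onward is $X_i(h,z)$. The opponents' sequence is $X_{-i}(z)$.

A **perfect recall refinement** $\breve\Gamma$ is a perfect recall game obtained by splitting information sets of $\Gamma$. We write $\breve{\mathcal P}(I)$ for the parts of $I$.

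**Definition 1** (Lanctot et al., 2012). $\Gamma$ is **skew well-formed** for player $i$ with respect to $\breve\Gamma$ if, for all $I\in\mathcal I_i$ and $\breve I,\breve I'\in\breve{\mathcal P}(I)$, there are a bijection $\phi:Z_{\breve I}\to Z_{\breve I'}$ and constants $k_{\breve I,\breve I'},\ell_{\breve I,\breve I'},\delta_{\breve I,\breve I'}\ge0$ such that every $z\in Z_{\breve I}$ satisfies:

- (i) $|u_i(z)-k_{\breve I,\breve I'}u_i(\phi(z))|\le\delta_{\breve I,\breve I'}$;
- (ii) $\pi_c(z)=\ell_{\breve I,\breve I'}\pi_c(\phi(z))$;
- (iii) $X_{-i}(z)=X_{-i}(\phi(z))$ in $\Gamma$;
- (iv) $X_i(z[\breve I],z)=X_i(\phi(z)[\breve I'],\phi(z))$ in $\Gamma$.

It is **well-formed** if every $\delta_{\breve I,\breve I'}$ is zero.

We say that the game has **equal stakes** if every $k_{\breve I,\breve I'}$ is $1$. The constants $\ell_{\breve I,\breve I'}$ remain arbitrary. The (skew) well-formed abstractions of die-roll poker and phantom tic-tac-toe given by Lanctot et al. have equal stakes. This property survives shifting and rescaling the utilities, so the range $[0,1]$ loses no generality.

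Give player $i$ a dummy first move $s_0$ at a root information set $I_0$. We call $X_i(z)$ the **trace** of $z$. There is an **edge** $(s,J)$ from the pair $s=(I,a)$ to the information set $J$ if $J$ immediately follows $s$ in some trace. A **walk** is a sequence of pairs that starts at $s_0$ and follows edges. Under Definition 1, every walk begins some trace, so the graph is acyclic (Lemma A).

We measure the size of $\Gamma$ by three numbers:

- $n$ is the number of pairs.
- $L\le n$ is the largest number of pairs in a walk.
- $m$ is the number of **merges**, that is, the number of edges minus the number of information sets other than $I_0$.

There are at most $n^2$ edges, and $m=0$ exactly when player $i$ has perfect recall.

The learner knows only this graph. On play $t$ she chooses $\sigma_i^t\in\Sigma_i$. The opponents choose strategies $\sigma_{-i}^t$ of $\Gamma$, which may depend on $\sigma_i^t$ and on the entire past. A terminal history $z_t$ is drawn. She observes its trace $p_t$ and a payoff $U_t\in[0,1]$ whose conditional mean is $u_i(z_t)$. Exact payoffs are a special case. Her **regret in the full game** is

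$$\breve R_i^T=\max_{\breve\sigma\in\breve\Sigma_i}\sum_{t=1}^T\big(u_i(\breve\sigma,\sigma^t_{-i})-u_i(\sigma_i^t,\sigma^t_{-i})\big),$$

where the maximum is over her strategies in $\breve\Gamma$.

## 3 Example: The Quiz Game

In **Quiz($d$)**, player 2 secretly picks a difficulty $\zeta$ from a finite set of reals. Player 1 then attempts $d$ questions. For each, she chooses a method $a\in\{0,1\}$, succeeds with probability $e^{\alpha_a-\zeta}/(1+e^{\alpha_a-\zeta})$, and sees the outcome. She does not know $\alpha_0$ or $\alpha_1$. Finally she accepts or declines a bet. Her utility is any function of $\zeta$, this last choice, her number of successes, and how often she used each method.

In **Quiz-IR($d$)**, she remembers only the numbers $j_0,j_1$ of uses of each method and her total number of successes. A sequence with $w_a$ successes by method $a$ has chance probability

$$e^{\alpha_0w_0+\alpha_1w_1}\cdot\frac{e^{-\zeta(w_0+w_1)}}{(1+e^{\alpha_0-\zeta})^{j_0}(1+e^{\alpha_1-\zeta})^{j_1}}.$$

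The first factor does not involve $\zeta$, and the second involves nothing forgotten. Let $\phi$ exchange two pasts with the same summary, keeping $\zeta$ and the future fixed. This shows that Quiz-IR($d$) is well-formed with equal stakes, with constants $\ell_{\breve I,\breve I'}$ unknown to the learner.

The abstraction has $n,m=O(d^3)$, while the full game has at least $4^d$ information sets. By changing $\zeta$, the opponent changes the transition after every question.

## 4 Backward-Fitted Mirror Descent

Given nonnegative edge weights $b$, the **plan** $y^\sigma$ of $\sigma\in\Sigma_i$ is defined by

$$y^\sigma(I_0)=1,\qquad y^\sigma(I,a)=y^\sigma(I)\,\sigma(I,a),\qquad y^\sigma(J)=\sum_s b(s,J)\,y^\sigma(s).$$

As vectors indexed by pairs, the plans form the polytope

$$\mathcal Y(b)=\Big\{y\ge0:\ y(s_0)=1,\ \ \sum_a y(J,a)=\sum_s b(s,J)y(s)\ \text{ for all }J\ne I_0\Big\}.$$

This is a weighted sequence form. Decision problems on acyclic graphs, and their connection to well-formed games, also appear in Carminati et al. (2026).

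**Backward-Fitted Mirror Descent (BMD)** optimizes over $\mathcal Y(\hat b)$ for estimated weights $\hat b$. For a horizon $T$ and failure probability $\beta\in(0,1)$, set

$$\Lambda=\ln\frac{8n^3T^2}{\beta},\qquad \kappa=8(1+L\Lambda),\qquad \eta=\min\Big\{\frac1{6L},\sqrt{\frac{n(1+Lm)\Lambda^3}{LT}}\Big\}.$$

Let $\chi(p)$ be the indicator vector of the edges of a walk $p$, and write $\|v\|_W^2=v^\top Wv$. Define

$$D(x,x')=\sum_s\Big(\frac{x(s)}{x'(s)}-1-\ln\frac{x(s)}{x'(s)}\Big).$$

BMD keeps a vector $\theta$ and a matrix $W$, both indexed by edges. Initially $\theta=0$ and $W=(n\Lambda)^{-2}\mathrm{Id}$. Time is divided into **epochs**. At the start of an epoch, BMD sets $\hat b=e^\theta$ coordinatewise, computes the maximizer $\bar x$ of $\sum_s\ln x(s)$ over $\mathcal Y(\hat b)$, and resets its current plan $x_t$ to $\bar x$. Each play has four steps.

1. **Act.** Use $\sigma_i^t(I,a)=x_t(I,a)/x_t(I)$. Observe the trace $p_t$, its last pair $s_t$, and the loss $c_t=1-U_t$.

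2. **Update the plan.** With $r_t(s)=\bar x(s)/x_t(s)$, let
$$\hat c_t(s)=\frac{c_t\mathbf 1\{s=s_t\}-3\eta\, r_t(s)\mathbf 1\{s\in p_t\}}{x_t(s)}.$$
Let $x_{t+1}$ minimize $\eta\langle\hat c_t,x\rangle+D(x,x_t)$ over $x\in\mathcal Y(\hat b)$ with $x\ge\eta\bar x$.

3. **Resample the past.** Draw a walk $p_t'$ backward from $s_t$. From an information set $J$, step to the preceding pair $s$ with probability
$$\hat\rho_t(s\mid J)=\hat b(s,J)\,x_t(s)/x_t(J).$$
Set $v_t=\chi(p'_t)-\chi(p_t)$. This step uses no further play of the game.

4. **Refit if needed.** Take all sums over the current epoch. If $\sum\|v_t\|^2_{W^{-1}}\ge1/(6\kappa)$, let $W'=W+\sum v_tv_t^\top$. Replace $\theta$ by the $\|\cdot\|_{W'}$-projection of $\theta-\kappa W'^{-1}\sum v_t$ onto the vectors with entries in $[-\Lambda,0]$. Replace $W$ by $W'$ and start a new epoch.

BMD stores $O((n+m)^2)$ numbers. Each play requires at most three convex programs of polynomial size, which we treat as solved exactly.

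The components have familiar sources. Step 2 is log-barrier mirror descent (see Wei and Luo, 2018), with a bonus in the style of Exp3.P (Auer et al., 2002). Step 3 samples the gradient of a conditional likelihood, the classical device for eliminating nuisance parameters (Andersen, 1970). Step 4 is an online Newton step (Hazan et al., 2007), taken rarely as in Abbasi-Yadkori et al. (2011).

## 5 BMD with Imperfect Recall

We first treat well-formed games and then allow skewed utilities. All constants hidden by $O(\cdot)$ are absolute.

### 5.1 Well-formed Games

**Theorem 1.** *Let $\Gamma$ be well-formed for player $i$ with respect to $\breve\Gamma$, with equal stakes. If she uses BMD in $\Gamma$, then with probability at least $1-\beta$,*

$$\frac{\breve R_i^T}{T}\le O\left(\sqrt{\frac{Ln(1+Lm)\Lambda^3}{T}}\right).$$

**Proof sketch.** Conditions (ii) to (iv) imply that a trace $p$ ending in $s$ has probability

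$$\sigma_i(p)\,b(p)\,g_t(s).\tag{1}$$

Here $\sigma_i(p)$ is the product of the action probabilities along $p$, and $b(p)$ is a product of fixed edge weights. Only $g_t$ depends on the opponents. Conditioning on $s$ therefore removes the opponents, and steps 3 and 4 fit the weights $b$. We show that the number of epochs and the total squared Hellinger error of this fit are both $\tilde O(1+Lm)$.

Errors in the fit bias the loss estimates. The bias is at most a multiple of the Hellinger error plus a second moment of the importance weights, and the bonus in step 2 cancels that second moment. What remains is $\tilde O(\eta LT+n(1+Lm)/\eta)$. The full proof is in Appendices A and B. ∎

The bound does not involve the size of $\breve\Gamma$, the opponents' information sets, or the chance probabilities. In Quiz-IR($d$) it gives regret $\tilde O(d^4\sqrt T)$, whereas the perfect recall bound is at least $2^d\sqrt T$. When $m=0$, it reduces to $\tilde O(\sqrt{LnT})$.

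In a two-player constant-sum game, the uniform mixtures of the players' past strategies form an approximate equilibrium, with error at most the sum of their average regrets. This gives the following.

**Corollary 1.** *Let $\Gamma$ be a two-player constant-sum game that satisfies the hypothesis of Theorem 1 for both players, with sizes at most $n,m,L$. If both use BMD, then with high probability $\tilde O(Ln(1+Lm)/\epsilon^2)$ plays yield an $\epsilon$-Nash equilibrium of $\breve\Gamma$.*

### 5.2 Skew Well-formed Games

Suppose that the utilities of Quiz($d$) include a bonus in $[0,\delta]$ that depends on the order of the successes. Quiz-IR($d$) is then skew well-formed. BMD handles this case without knowing $\delta$.

**Theorem 2.** *Let $\Gamma$ be skew well-formed for player $i$ with respect to $\breve\Gamma$, with equal stakes, and let $\delta=\max\delta_{\breve I,\breve I'}$. If she uses BMD in $\Gamma$, then with probability at least $1-\beta$,*

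$$\frac{\breve R_i^T}{T}\le O\left(\sqrt{\frac{Ln(1+Lm)\Lambda^3}{T}}\right)+\delta.$$

The corresponding term for CFR in Lanctot et al. (2012) sums skews over all refined information sets. Kroer and Sandholm (2016) weight the errors by probability and accumulate them over the depth. BMD pays for the skew once.

No learner that uses strategies of $\Gamma$ can improve the coefficient of $\delta$. Let chance draw one of $d$ symbols uniformly, visible in $\breve\Gamma$ and hidden in $\Gamma$, and pay $\delta$ for naming it. Every strategy of $\Gamma$ has regret $(1-1/d)\delta$ per play.

**Remarks.** The learner need not know the edges exactly. Any acyclic graph containing them will do, with $m$ and $L$ measured in that graph, because the extra edges can be given weight zero in (1).

The analysis of BMD uses only the factorization (1), so it also applies to MDPs (Theorem 4). Let $b$ be a fixed unknown transition kernel on an acyclic graph. In each episode, let an adversary choose $q_t>0$ with $q_t(I_0)=1$ and replace the kernel by

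$$b((I,a),J)\,q_t(J)/q_t(I).\tag{2}$$

These numbers must sum over $J$ to at most one, and the episode ends with the remaining probability. Such Doob transforms can alter every step of every episode, yet the regret for terminal losses stays polynomial.

Our trade between bias and Hellinger error follows the estimation-to-decisions principle of Foster et al. (2021). Liu et al. (2025) extend that principle to environments with a fixed part and an adversarial part, a description that fits (1). Their general algorithm keeps a distribution over all pairs of a fixed part and a policy, which would be exponentially large here.

## 6 Discussion

The constants $k_{\breve I,\breve I'}$ and $\ell_{\breve I,\breve I'}$ enter the CFR bound for well-formed games only through their product. One might therefore expect equal stakes to be unnecessary. For learning from sampled play, the two constants behave very differently.

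**Theorem 3.** *For every $d$ there is a family of well-formed games with a common graph, $n=2d+1$, and every $\ell_{\breve I,\breve I'}=1$, that has the following property. If $U_t$ is Bernoulli with mean $u_i(z_t)$ and $T\le\frac12(4/3)^d$, then every learner has expected regret at least $T/2$ in some game of the family. This holds even if the learner uses perfect recall.*

**Proof.** Only player $i$ moves. She chooses $d$ bits in turn and remembers only how many she has chosen. The game is indexed by a secret $w\in\{0,1\}^d$, and her utility is $2^{-j}$ if her string differs from $w$ in $j$ places. Exchanging two prefixes of equal length multiplies all later utilities by the same power of two. The game is therefore well-formed with respect to its perfect information refinement.

Draw $w$ uniformly. Consider the strings that the learner would play if all her payoffs were zero. They are independent of $w$, so each has expected utility $(3/4)^d$. Hence her first nonzero payoff arrives on any given play with probability at most $(3/4)^d$. With probability at least $1/2$ she receives nothing in $T$ plays, so her expected total is at most $T/2$. Always playing $w$ earns $T$. ∎

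This construction needs noise, because an exact payoff would reveal $j$. It also needs exponentially large ratios $k_{\breve I,\breve I'}$. We leave open the case of unequal stakes with exact payoffs or with bounded ratios.

We also do not know whether the dependence on $m$ is necessary. A single information set already forces regret $\Omega(\sqrt{nT})$ for $T\ge n$ (Auer et al., 2002), so the rate in $T$ is optimal up to logarithms. For MDPs whose kernel never changes, Li and Tsuchiya (2026) and M. Zhang (2026) obtain minimax bounds that are sharper than ours on that special case.

## 7 Conclusion

We have shown that a well-formed abstraction with equal stakes controls the number of plays needed to learn the full game, along with the time and memory. The guarantee holds with unknown chance probabilities and adaptive opponents, and skewed utilities cost only the size of the skew. Forgetting the stakes can make learning exponentially slow. A natural next step is the chance-relaxed class of Kroer and Sandholm (2016), in which the backward distribution is only approximately independent of the opponents.

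## Appendix A

This appendix establishes the factorization (1) and derives Theorems 1 and 2 from a general regret bound, which Appendix B proves.

**Lemma A.** *Suppose conditions (ii) to (iv) hold. Then every walk begins some trace, and there are positive edge weights $b$ with the following properties.*

*(a) For each $\sigma_{-i}$ there is $g\ge0$ such that, under every $\sigma\in\Sigma_i$, a walk $p$ ending in $s$ is the trace with probability $\sigma(p)b(p)g(s)$.*

*(b) For each $\breve\sigma\in\breve\Sigma_i$ there is $\sigma\in\Sigma_i$ that gives the last pair the same distribution against every $\sigma_{-i}$.*

**Proof.** Choose a reference part $I^*\in\breve{\mathcal P}(I)$ for each $I$, and let $w(\breve I)=\ell_{\breve I,I^*}$. Since chance probabilities are positive, $w>0$ and $w(I_0)=1$. For a sequence $\tau$ of pairs starting at $I$, define

$$F(\breve I,\tau)=\sum_{z\in Z_{\breve I}:\ X_i(z[\breve I],z)=\tau}\pi_{-i}(z).$$

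By (ii) and (iii), the bijection $\phi$ scales $\pi_{-i}$ by a constant, and by (iv) it preserves $\tau$. Hence

$$F(\breve I,\tau)=w(\breve I)\,F(I^*,\tau).\tag{3}$$

Write $F^\circ$ for $F$ when the opponents play uniformly. For an edge $(s,J)$ with $s=(I,a)$, choose $\tau$ with $F^\circ(J^*,\tau)>0$ and set

$$b(s,J)=F^\circ(I^*,s\tau)/F^\circ(J^*,\tau).$$

By perfect recall, each $\breve J\in\breve{\mathcal P}(J)$ has a unique preceding pair $(\breve I,a)$ in $\breve\Gamma$, its parent. Therefore $F^\circ(\breve I,s\tau)$ is the sum of $F^\circ(\breve J,\tau)$ over the $\breve J$ with that parent. Applying (3) to both sides gives

$$\sum_{\breve J\in\breve{\mathcal P}(J)\text{ with parent }(\breve I,a)}w(\breve J)=w(\breve I)\,b(s,J).\tag{4}$$

The left side is positive for some $\breve I$, so $b(s,J)>0$.

Let $p$ be a walk ending in $s=(I,a)$. By induction using (4), the parts $\breve I$ whose past in $\Gamma$ agrees with $p$ have total weight $b(p)$. This is positive, so $p$ begins some trace. Summing (3) over these parts proves (a) with $g(s)=F(I^*,s)$.

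For (b), define

$$y(I,a)=\sum_{\breve I\in\breve{\mathcal P}(I)}w(\breve I)\,\pi_i^{\breve\sigma}(\breve I)\,\breve\sigma(\breve I,a),$$

where $\pi_i^{\breve\sigma}(\breve I)$ is the common value of $\pi_i^{\breve\sigma}$ on $\breve I$. By (3), the last pair under $\breve\sigma$ is $s$ with probability $y(s)g(s)$. By (4), $y\in\mathcal Y(b)$, so $y=y^\sigma$ for some $\sigma\in\Sigma_i$. By (a), the last pair under $\sigma$ is also $s$ with probability $y(s)g(s)$. ∎

**Definition 2.** A **factored environment** on an acyclic graph has fixed unknown edge weights $b\ge0$. Before play $t$, an adaptive adversary chooses $g_t\ge0$ such that (1) is a probability distribution over walks for every strategy. The learner observes a walk $p_t$ drawn from (1) under $\sigma_i^t$, and a loss $c_t\in[0,1]$.

Let $\mathbb E_t$ condition on everything that precedes this draw. Define

$$\bar c_t(s)=\mathbb E_t[c_t\mid s_t=s],\qquad V_t(\sigma)=\sum_sy^\sigma(s)\,g_t(s)\,\bar c_t(s),$$

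with $\bar c_t(s)=0$ if $s_t=s$ has probability zero. BMD's strategies are fully mixed, so such a pair cannot be last under any strategy.

**Theorem 4.** *In every factored environment, with probability at least $1-\beta$, BMD satisfies*

$$\max_{\sigma\in\Sigma_i}\sum_{t=1}^T\big(V_t(\sigma_i^t)-V_t(\sigma)\big)\le O\Big(\sqrt{Ln(1+Lm)\Lambda^3T}\Big).$$

**Proof of Theorem 2.** By Lemma A(a), the game is a factored environment, and $u_i(\sigma_i^t,\sigma^t_{-i})=1-V_t(\sigma_i^t)$.

Fix $t$ and a pair $s=(I,a)$ with $g_t(s)>0$. Given that the last pair in $\breve\Gamma$ is $(\breve I,a)$, the terminal history has probability proportional to $\pi_{-i}(z)$, by perfect recall. Let $\mu(\breve I)$ be the mean utility under this distribution. It does not depend on player $i$'s strategy.

The bijection $\phi$ carries this distribution for $\breve I$ to the one for $\breve I'$. With equal stakes, condition (i) then gives $|\mu(\breve I)-\mu(\breve I')|\le\delta$. Under any $\breve\sigma$, the mean utility given the last pair $s$ is a convex combination of the values $\mu(\breve I)$. So is $1-\bar c_t(s)$, and the two therefore differ by at most $\delta$.

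Take the strategy $\sigma$ that Lemma A(b) assigns to $\breve\sigma$. For every $t$,

$$u_i(\breve\sigma,\sigma^t_{-i})\le1-V_t(\sigma)+\delta.$$

Summing over $t$ and applying Theorem 4 completes the proof. ∎

Theorem 1 is the case $\delta=0$.

## Appendix B

This appendix proves Theorem 4. Put $\varepsilon=e^{-\Lambda}$. If $\eta=1/(6L)$, the square root in the theorem is at least $T/6$ and the bound is trivial. We therefore assume that $\eta$ equals the second term in its definition.

Besides the Azuma–Hoeffding inequality, we use two standard facts.

**Fact 1** (multiplicative Chernoff bound). If $Y_t\in[0,B]$ is adapted, then each of the following holds with probability at least $1-\varepsilon$:
$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+2B\Lambda,\qquad \sum_t\mathbb E_tY_t\le2\sum_tY_t+2B\Lambda.$$

**Fact 2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $a_j$ be predictable vectors, and let $e_j$ be adapted scalars that are conditionally centered and $1$-sub-Gaussian. Fix $M_0\succ0$ and let $M_t=M_0+\sum_{j\le t}a_ja_j^\top$. With probability at least $1-\varepsilon$, for all $t$,
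$$\Big\|\sum_{j\le t}e_ja_j\Big\|^2_{M_t^{-1}}\le\ln\frac{\det M_t}{\det M_0}+2\Lambda.$$

We first remove any dependence on the magnitude of the weights.

**Lemma B.** *At the cost of adding $1$ to the regret and $2\varepsilon n^3T$ to the failure probability, we may assume the following. All weights lie in $[\varepsilon,1]$, and each trace is generated by the transitions (2) for some $q_t\ge0$ with $q_t(I_0)=1$.*

**Proof.** Let $M(I)=\max_\sigma y^\sigma(I)$. Replace $b((I,a),J)$ by $b((I,a),J)M(I)/M(J)$, with $0/0=0$, and replace $g_t(I,a)$ by $g_t(I,a)M(I)$. The probabilities (1) do not change, and now $y^\sigma\le1$.

By acyclicity, a strategy can maximize $y^\sigma(I)$ and still act arbitrarily from $I$ onward. It follows that $b\le1$ and $g_t\le1$. It also follows that $y^\sigma(J\to s)\le1$, where $y^\sigma(J\to s)$ is the sum of $\sigma(p)b(p)$ over paths $p$ from $J$ to $s$.

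Let $b'=\max(b,\varepsilon)$ on every edge, and let $y'^\sigma$ denote its plans. Telescoping the product along each walk gives

$$y'^\sigma(s)-y^\sigma(s)=\sum_{(s',J)}y'^\sigma(s')\,(b'-b)(s',J)\,y^\sigma(J\to s)\le\varepsilon n^2\max_{s'}y'^\sigma(s').$$

Since $\varepsilon n^2\le1/2$, we obtain $y^\sigma\le y'^\sigma\le y^\sigma+2\varepsilon n^2$.

For play $t$, define by backward induction

$$Q(I)=\max_a\Big(g_t(I,a)+\sum_Jb'((I,a),J)\,Q(J)\Big).$$

Then $Q(I_0)=\max_\sigma\sum_sy'^\sigma(s)g_t(s)$, which lies in $[1,1+2\varepsilon n^3]$. Put $q_t=Q/Q(I_0)$. The transitions (2) for $b'$ and $q_t$ produce the distribution (1) with weights $b'$ and

$$g'_t(I,a)=q_t(I)-\sum_Jb'((I,a),J)\,q_t(J)\ \ge\ g_t(I,a)/Q(I_0).$$

Information sets with $q_t(I)=0$ are never reached.

The new distribution is pointwise at least $1/Q(I_0)$ times the old one. We can therefore generate a new play by using the original trace and loss with probability $1/Q(I_0)$, and otherwise drawing a trace from the residual distribution and assigning loss zero. The two processes coincide for all $T$ plays with probability at least $1-2\varepsilon n^3T$. If they separate, the adversary may continue arbitrarily.

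Under $\sigma=\sigma_i^t$, this construction gives $y'^\sigma(s)g'_t(s)\bar c'_t(s)=y^\sigma(s)g_t(s)\bar c_t(s)/Q(I_0)$. Hence $V'_t(\sigma_i^t)\ge V_t(\sigma_i^t)-2\varepsilon n^3$ and $g'_t\bar c'_t\le g_t\bar c_t$. The latter implies $V'_t(\sigma)\le V_t(\sigma)+2\varepsilon n^3$ for every $\sigma$. When the processes coincide, the original regret thus exceeds the new one by at most $4\varepsilon n^3T\le1$. ∎

We assume this form from now on. Let $y_t$ be the plan of $\sigma_i^t$ under the true weights $b$, and let $P_t$ denote visit probabilities on play $t$. Define

$$\rho_t(s\mid J)=\frac{b(s,J)\,y_t(s)}{y_t(J)},\qquad h_t=\sum_{J\ne I_0}P_t(J)\sum_s\Big(\sqrt{\hat\rho_t(s\mid J)}-\sqrt{\rho_t(s\mid J)}\Big)^2.$$

We have $P_t(J)=y_t(J)q_t(J)$, and the edge $(s,J)$ is used with probability $P_t(J)\rho_t(s\mid J)$.

**Lemma C.** *With probability at least $1-(T+2)\varepsilon$, the number of epochs is $K=O(1+Lm\Lambda^2)$, and $\sum_th_t=O(Lm\Lambda^3)$.*

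**Proof.** If $m=0$, then $v_t=0$, $h_t=0$ and $K=1$. Assume $m\ge1$.

*The number of epochs.* The walks $p_t$ and $p'_t$ have the same endpoints. So at each $J\ne I_0$, the entries of $v_t$ on entering edges and on leaving edges have equal sums. These linear equations are independent because the graph is connected. All the $v_t$ therefore lie in one subspace of dimension $m$.

For an epoch $e$, let $\gamma_e=\ln(\det W'/\det W)$. For the analysis, we also perform the update of step 4 at the end of an unfinished last epoch. Since $\|v_t\|_2^2\le2L$,

$$\gamma:=\sum_e\gamma_e\le m\ln(1+2LTn^2\Lambda^2)=O(m\Lambda).$$

Put $\nu=1/(6\kappa)$. Every finished epoch has $\gamma_e\ge\ln(1+\nu)\ge\nu/2$. Hence $K\le1+12\kappa\gamma=O(Lm\Lambda^2)$.

*One play.* Let $\theta^*=\ln b$, whose entries lie in $[-\Lambda,0]$. Let $\xi_t=\langle\theta-\theta^*,v_t\rangle$, using the current $\theta$. Then $|\xi_t|\le2L\Lambda$.

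Given $s_t$, the walks $p_t$ and $p'_t$ are independent, with distributions

$$\rho_t(p)=\frac{\sigma_i^t(p)\,b(p)}{y_t(s_t)},\qquad\hat\rho_t(p)=\frac{\sigma_i^t(p)\,\hat b(p)}{x_t(s_t)}.$$

These equal the products of $\rho_t(s\mid J)$ and of $\hat\rho_t(s\mid J)$ over the edges of $p$. Consequently,

$$\xi_t=\ln\frac{\rho_t(p_t)}{\hat\rho_t(p_t)}+\ln\frac{\hat\rho_t(p'_t)}{\rho_t(p'_t)}.\tag{5}$$

The second term has nonnegative mean. The first has mean $\sum_JP_t(J)\,\mathrm{KL}(\rho_t(\cdot\mid J)\,\|\,\hat\rho_t(\cdot\mid J))$, which is at least $h_t$. Thus $\mathbb E_t\xi_t\ge h_t$.

Now condition also on the unordered pair $\{p_t,p'_t\}$, which determines $v_t$ up to sign. By (5), the odds of an ordering against its reverse are $e^{\xi_t}$. The conditional means of $v_t$ and $\xi_t$ are therefore

$$v_t\tanh(\xi_t/2)\qquad\text{and}\qquad Y_t:=\xi_t\tanh(\xi_t/2),$$

neither of which depends on the ordering. In particular, $\mathbb E_tY_t\ge h_t$ and $0\le Y_t\le2L\Lambda$. The inequalities $u/(1+u)\le\tanh u\le u$ for $u\ge0$ give

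$$\xi_t^2\le(2+2L\Lambda)Y_t=\kappa Y_t/4,\qquad\tanh^2(\xi_t/2)\le Y_t/2.\tag{6}$$

The conditional mean of $e^{-\xi_t/2}$ is $1/\cosh(\xi_t/2)$. This is at most $e^{-Y_t/4}$, because $\ln\cosh u\ge\frac12u\tanh u$. So $\exp\sum_t(Y_t/4-\xi_t/2)$ is a supermartingale. Writing $Y=\sum_tY_t$, with probability at least $1-\varepsilon$ we have

$$\sum_t\xi_t\ge Y/2-2\Lambda.\tag{7}$$

*One epoch.* Let $G$ and $Y^{(e)}$ be the sums of $v_t$ and $Y_t$ over epoch $e$. Let $\sum'$ omit its final play, so that $\sum'\|v_t\|^2_{W^{-1}}<\nu$. We split $G$ into three parts.

First, the Cauchy–Schwarz inequality and (6) give

$$\Big\|{\sum}'v_t\tanh(\xi_t/2)\Big\|^2_{W^{-1}}\le\nu Y^{(e)}/2.$$

Second, consider the filtration that reveals each unordered pair before its ordering. In it, $v_t-v_t\tanh(\xi_t/2)$ is a predictable vector $\pm v_t$ times a centered random sign, which is $1$-sub-Gaussian. Apply Fact 2 from the start of the epoch with $M_0=\nu W$. Before the final play, $M_t\preceq2\nu W$ and $\ln(\det M_t/\det M_0)\le1$. A union bound over at most $T$ epochs shows that, with probability at least $1-T\varepsilon$, every epoch satisfies

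$$\Big\|{\sum}'\big(v_t-v_t\tanh(\xi_t/2)\big)\Big\|^2_{W^{-1}}\le2\nu(1+2\Lambda)\le6\nu\Lambda.$$

Third, the final vector satisfies $\|v_t\|^2_{W'^{-1}}\le\operatorname{tr}\big(W'^{-1}(W'-W)\big)\le\gamma_e$.

Since $W'\succeq W$, these three bounds give

$$\kappa^2\|G\|^2_{W'^{-1}}\le\kappa Y^{(e)}/4+3\kappa\Lambda+3\kappa^2\gamma_e.\tag{8}$$

*All epochs.* Projection does not increase the distance to $\theta^*$. The updated vector $\theta'$ therefore satisfies

$$\|\theta'-\theta^*\|^2_{W'}\le\|\theta-\theta^*\|_W^2+\sum_{t\in e}\xi_t^2-2\kappa\sum_{t\in e}\xi_t+\kappa^2\|G\|^2_{W'^{-1}}.$$

Initially $\|\theta-\theta^*\|_W^2\le1$. Summing over epochs and using (6), (7) and (8),

$$0\le1-\kappa Y/2+4\kappa\Lambda+3\kappa\Lambda K+3\kappa^2\gamma.$$

Hence $Y=O(Lm\Lambda^3)$. By Fact 1, with probability at least $1-\varepsilon$, we have $\sum_th_t\le\sum_t\mathbb E_tY_t\le2Y+4L\Lambda^2$. ∎

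The next lemma bounds the bias caused by using $\hat b$ in place of $b$. It does not require the two to be close.

**Lemma D.** *Fix a play $t$ and a strategy $\sigma$ with plan $x\in\mathcal Y(\hat b)$. Let $\lambda=x/x_t$, and suppose $\lambda(s)\le\lambda_{\max}$ for all pairs $s$. Charge a cost $f(s)\ge0$ for visiting $s$. Let $V(I)$ be the expected total cost from $I$ under $\sigma$ and the transitions of play $t$, and suppose $V\le V_{\max}$. Then for every $\alpha>0$,*

$$\sum_sP_t(s)\lambda(s)f(s)\le V(I_0)+V_{\max}\Big(\alpha\sum_sP_t(s)\lambda(s)^2+\big(\alpha^{-1}+\lambda_{\max}\big)h_t\Big).$$

**Proof.** With $\lambda(I)=x(I)/x_t(I)$, the definition of a plan gives

$$\lambda(I_0)=1,\qquad P_t(I,a)\lambda(I,a)=P_t(I)\lambda(I)\sigma(I,a),\qquad\lambda(J)=\sum_s\hat\rho_t(s\mid J)\lambda(s).$$

Multiply the Bellman equation for $V(I)$ by $P_t(I)\lambda(I)$ and sum over $I$. The result is

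$$\sum_IP_t(I)\lambda(I)V(I)=\sum_sP_t(s)\lambda(s)f(s)+\sum_{J\ne I_0}P_t(J)V(J)\sum_s\rho_t(s\mid J)\lambda(s).$$

Rearranging,

$$\sum_sP_t(s)\lambda(s)f(s)=V(I_0)+\sum_{J\ne I_0}P_t(J)V(J)\sum_s(\hat\rho_t-\rho_t)(s\mid J)\,\lambda(s).$$

For each term, put $u=\sqrt{\hat\rho_t}-\sqrt{\rho_t}$. Then

$$(\hat\rho_t-\rho_t)\lambda=2u\sqrt{\rho_t}\,\lambda+u^2\lambda\le\alpha\rho_t\lambda^2+(\alpha^{-1}+\lambda_{\max})u^2.$$

The lemma follows because $0\le V(J)\le V_{\max}$ and $\sum_JP_t(J)\rho_t(s\mid J)\le P_t(s)$. ∎

**Proof of Theorem 4.** The constraint in step 2 gives $\eta r_t\le1$. For $x\in\mathcal Y(\hat b)$, write $\omega=x/\bar x$. The first-order optimality condition for $\bar x$ gives $\sum_s\omega(s)\le n$.

*The comparator's estimated loss.* Define

$$A_t(s)=\eta r_t(s)c_t\mathbf 1\{s=s_t\},\qquad B_t(s)=\eta^2r_t(s)^2\mathbf 1\{s\in p_t\}.$$

Then $\eta\langle\hat c_t,x\rangle=\sum_s\omega(s)(A_t(s)-3B_t(s))$. Both variables lie in $[0,1]$, and $A_t^2\le B_t$. Therefore

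$$e^{A_t-3B_t}\le\frac{1+A_t+B_t}{1+3B_t}\le1+A_t-\frac{B_t}2.$$

Apply Markov's inequality to the resulting exponential supermartingales. With probability at least $1-nT^2\varepsilon$, every pair $s$ and every interval of plays satisfy

$$\sum_t\big(A_t(s)-3B_t(s)\big)\le\sum_t\mathbb E_t\big[A_t(s)-B_t(s)/2\big]+\Lambda.\tag{9}$$

Let $x$ be the plan of $\sigma$ under $\hat b$. Apply Lemma D with $f(s)$ equal to $\bar c_t(s)$ times the probability that the trace ends after $s$. Then $V(I_0)=V_t(\sigma)$, and we may take $V_{\max}=1$. Here $\lambda=\omega r_t\le n/\eta$ and $\lambda^2\le n\omega r_t^2$. The choice $\alpha=\eta/(2n)$ gives

$$\sum_s\omega(s)\,\mathbb E_t\big[A_t(s)-B_t(s)/2\big]\le\eta V_t(\sigma)+3nh_t.$$

Within an epoch $e$, the vector $\omega$ is constant. Combining the last inequality with (9), simultaneously for all $\sigma$ and all epochs,

$$\sum_{t\in e}\langle\hat c_t,x\rangle\le\sum_{t\in e}V_t(\sigma)+\frac n\eta\Big(\Lambda+3\sum_{t\in e}h_t\Big).\tag{10}$$

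*Mirror descent.* Let $C_t=\eta\sum_{s\in p_t}r_t(s)$, which lies in $[0,L]$, and let $a_t(s)=\eta x_t(s)\hat c_t(s)$. Then

$$\langle\hat c_t,x_t\rangle=c_t-3C_t,\qquad a_t(s)\ge-3\eta\ge-\tfrac12,\qquad\sum_sa_t(s)^2\le\eta^2(1+9C_t).$$

The point $\tilde x=(1-\eta)x+\eta\bar x$ is feasible in step 2. The optimality of $x_{t+1}$ and the three-point identity for $D$ give

$$\eta\langle\hat c_t,x_t-\tilde x\rangle\le D(\tilde x,x_t)-D(\tilde x,x_{t+1})+\max_{x'>0}\big(\eta\langle\hat c_t,x_t-x'\rangle-D(x',x_t)\big),$$

where $x_{t+1}$ is taken before any reset. The maximum equals $\sum_s\big(a_t(s)-\ln(1+a_t(s))\big)$, which is at most $\sum_sa_t(s)^2$. Also, $D(\tilde x,\bar x)\le n\ln(1/\eta)\le n\Lambda$.

Sum over each epoch, and apply (10) to both $x$ and $\bar x$. Using $0\le V_t\le1$ and $3+9\eta\le5$, we obtain

$$\sum_tc_t-\sum_tV_t(\sigma)\le2\eta T+5\sum_tC_t+\frac n\eta\Big(2K\Lambda+3\sum_th_t\Big).\tag{11}$$

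*The cost of the bonus.* Apply Lemma D to $x=\bar x$ with $f\equiv1$, $V_{\max}=L$, $\lambda_{\max}=1/\eta$ and $\alpha=\eta/(2L)$. Since $\eta r_t^2\le r_t$,

$$\sum_sP_t(s)r_t(s)\le L+\frac12\sum_sP_t(s)r_t(s)+\frac{3L^2h_t}{\eta}.$$

Thus $\mathbb E_tC_t\le2\eta L+6L^2h_t$. By Fact 1, with probability at least $1-\varepsilon$,

$$\sum_tC_t\le4\eta LT+12L^2\sum_th_t+2L\Lambda.$$

*Combining the bounds.* We have $\mathbb E_tc_t=V_t(\sigma_i^t)$. By the Azuma–Hoeffding inequality, $\sum_tV_t(\sigma_i^t)\le\sum_tc_t+\sqrt{2T\Lambda}$ with probability at least $1-\varepsilon$. Substitute these bounds and Lemma C into (11), and note that $L^2\le n/\eta$. The regret is at most

$$O\Big(\eta LT+\frac{n(1+Lm)\Lambda^3}{\eta}+\sqrt{T\Lambda}\Big)=O\Big(\sqrt{Ln(1+Lm)\Lambda^3T}\Big).$$

Including Lemma B, the failure probability is at most $(2n^3T+nT^2+T+4)\varepsilon\le8n^3T^2\varepsilon=\beta$. ∎
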